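\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\inbox}[1]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{#1}}\par\medskip}

\title{List-Decodable Gaussian Mean Estimation\\ by Averaging Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit {\em list-decodable Gaussian mean estimation}, in which an $\alpha$-fraction of a
dataset in $\R^n$ is sampled from $\cN(\mu,I)$ and an adversary supplies the rest. Diakonikolas,
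Kane and Stewart proved that, for every $d$, one can find in time $(nd/\alpha)^{O(d)}$ a list of
$O(1/\alpha)$ vectors, one of which is $\tilde O_d(\alpha^{-1/(2d)})$-close to $\mu$.
We give a short proof of their theorem, with the smaller error $O(\sqrt d\,\alpha^{-1/(2d)})$
and with fewer samples.

Our algorithm runs the known difference-of-pairs filter and then replaces each point by the
average of the points that remain paired with it. Our main technical contribution is the
observation that this alone brings a constant fraction of the good samples close to $\mu$,
by one application of the Cauchy--Schwarz inequality. The only non-elementary result that we
use is the matrix Chernoff bound.
\end{abstract}

\section{Introduction}

\subsection{Background}

The subject of this paper is the estimation of a high-dimensional mean when the outliers may
far outnumber the genuine samples.

\inbox{{\bf Problem: List-Decodable Gaussian Mean Estimation.}
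The input is a number $0<\alpha<1$ and a multiset $T\subset\R^n$. An unknown $\alpha$-fraction
of $T$ consists of independent samples from $\cN(\mu,I)$. Find a short list of vectors that
contains a good Euclidean approximation to $\mu$.}

The other points may be chosen after the good samples have been seen. Since they can imitate
about $1/\alpha$ further Gaussians, the shortest list one can hope for has length
$\Theta(1/\alpha)$. A typical good sample is at distance about $\sqrt n$ from $\mu$, and the
challenge is to reach an error that does not depend on $n$.

\subsection{List-Decodable Learning with Higher Moments}

Charikar, Steinhardt and Valiant~\cite{CSV17} obtained error $\tilde O(\alpha^{-1/2})$ from
second moments. The main theorem of Diakonikolas, Kane and Stewart~\cite{DKS18} lowers the
exponent to $1/(2d)$ by using polynomials of degree $d$. The variance of such a polynomial on
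the good samples depends on the unknown $\mu$. Their proof deals with this through a branching
recursion and a hierarchy of ``multifilters'' for quadratic, multilinear and harmonic polynomials.

The simplest later approach that we know is due to Diakonikolas, Kane, Karmalkar, Pensia and
Pittas~\cite{DKKPP22}. They filter the {\em differences} of pairs of points, since for good
pairs the law of the difference does not involve $\mu$. This makes outlier removal easy. Its
result, however, is a graph on $T$, and the work moves to a rounding procedure that extracts
from the graph a set of points with bounded moments.

\begin{question}\label{qn}
Can the mean be read directly from the filtered pairs, without ever finding a subset of the
data that has bounded moments?
\end{question}

\subsection{Our Contributions}

We answer Question~\ref{qn} affirmatively, and so obtain a simpler proof of the main theorem
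of~\cite{DKS18}.

\begin{theorem}[List-Decodable Gaussian Mean Estimation, informal]\label{thm:inf}
For every $d\in\Z_+$, a deterministic algorithm takes $\tilde O(n^{3d})/\alpha$ points, of which
an $\alpha$-fraction are samples from $\cN(\mu,I)$, and in time polynomial in $d$ and the number
of points outputs $O(1/\alpha)$ vectors. With high probability, one of them is within
$O(\sqrt d\,\alpha^{-1/(2d)})$ of $\mu$.
\end{theorem}

\paragraph{\em Discussion and Comparison to Prior Work.}
The formal version is Theorem~\ref{thm:main}. For failure probability $\tau\le1/2$, it compares
with the formal version in~\cite{DKS18} as follows.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
 & \cite[Theorem 3.1]{DKS18} & Theorem~\ref{thm:main}\\ \hline
Points & $O(d!^2n^{4d}\log(1/\tau)/\alpha^7)$ & $O(n^{3d}\log(n^d/\tau)/\alpha)$, or more\\
Time & $(nd\log(1/\tau)/\alpha)^{O(d)}$ & $\poly(|T|,d)$\\
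List size & $O(1/\alpha)$ & $O(1/\alpha)$\\
Error & $O\big(\sqrt d\,\alpha^{-1/(2d)}(d+\log\frac1\alpha)\log^2(2+\log\frac1\alpha)\big)$
 & $O(\sqrt d\,\alpha^{-1/(2d)})$
\end{tabular}
\end{center}

Since $\log(n^d/\tau)\le 2n^d\log(1/\tau)$, our theorem applies to inputs of the size used
in~\cite{DKS18}, and on these it runs within their time bound. It therefore implies their
theorem in full. For $\alpha\le1/2$ and $d=\lceil\log(1/\alpha)\rceil$ the error is
$O(\sqrt{\log(1/\alpha)})$, which matches their lower bound. Errors of this quality were already
known (see, e.g.,~\cite{DKKPP22}); what is new here is the proof.

The closest earlier argument is that of~\cite{DKKPP22}, and the idea of filtering pairs is
theirs. (Their filter uses sum-of-squares proofs in order to handle sparse means and more
general distributions. For Gaussians it is routine to use linear algebra instead.) Our
simplification lies in what follows the filter. They build an ``overlap graph'' of the pairs
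with many common neighbors and bound its moments. They then show that a random neighborhood is
nearly a clique in that graph, prune it to a set in which every two points have many common
neighbors, and compare the mean of this set with $\mu$
\cite[Lemmas 3.5, 3.6, 3.7 and 3.3]{DKKPP22}. Each run succeeds with probability
$\Omega(\alpha)$. We replace these four steps by a weighted average, analyzed by the single
inequality in Lemma~\ref{lem:avg}.

One price is paid for this: we use moments of order $6d$, where~\cite{DKS18} use order $2d$.
As the table shows, this fits within the bounds of their theorem. We do not revisit their lower
bounds or their algorithms for mixtures, which call the theorem as a subroutine.

\subsection{Related Work}

\noindent{\bf Sum-of-Squares Methods.}
Higher moments can also be exploited through sum-of-squares relaxations~\cite{KSS18,RY20}.
Recently, Chen, Narayanan Sridharan and Steurer~\cite[Section 11.4]{CNS26} gave a streamlined
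algorithm of this kind, with optimal error for distributions whose moments are certifiably
bounded. This is more general than our setting. It relies on pseudo-expectations, for a
polynomial system whose constraints themselves encode a sum-of-squares proof. We need no convex
programming.

\medskip\noindent{\bf Sources of Our Tools.}
Filtering comes from~\cite{DKKLMS16}, and we use its standard form with soft weights (see,
e.g.,~\cite{SCV18}). Truncating before applying the matrix Chernoff bound is common in robust
statistics, as is shortening a list greedily. Splitting all pairs into matchings is Hoeffding's
device for $U$-statistics~\cite{Hoe63}. Attaching one candidate to each data point also occurs
in the rounding of pseudo-distributions~\cite{KKK19,RY20}. Finally, Lemma~\ref{lem:avg} is a
variant of the change-of-measure bounds on selection bias due to Russo and Zou~\cite{RZ15} and,
under moment assumptions, to Jiao, Han and Weissman~\cite[Theorem 3]{JHW17}. We are not aware of
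an earlier use of such a bound to round filtered pairs.

\subsection{Overview of Techniques}

The filter outputs a weighted graph on $T$. The differences along its edges have bounded
moments, and many good samples have degree $\Omega(\alpha|T|)$. Let $X$ be a random such sample
and let $Y$ be a random neighbor of $X$. Our candidate for the mean is $\E[Y\mid X]$.

In every {\em fixed} direction, $Y-\mu=(Y-X)+(X-\mu)$ has bounded moments, because both
summands do. The difficulty is that the direction in which $\E[Y\mid X]$ errs depends on $X$.
But $X$ and $Y$ are only mildly dependent: given $X$, the point $Y$ is still spread over an
$\Omega(\alpha)$-fraction of $T$. By Cauchy--Schwarz, we may therefore treat the direction as
independent of $Y$, at the cost of a factor $O(1/\alpha)$ in a high moment. Taking the
corresponding root makes this cost small.

\subsection{Organization}

Section~\ref{sec:prelims} fixes the notation and the model, and states the concentration bound.
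Section~\ref{sec:alg} contains the algorithm and the whole proof.

\section{Definitions and Preliminaries}\label{sec:prelims}

\subsection{Notation and Problem Definition}

Logarithms are to base $2$. Repeated points of a multiset count as distinct elements. Running
time is measured in arithmetic operations on real numbers.

\begin{definition}[Corrupted Set]
A multiset $T\subset\R^n$ of size $N$ is an {\em $\alpha$-corrupted set of samples} from
$\cN(\mu,I)$ if it consists of $\lceil\alpha N\rceil$ independent samples from $\cN(\mu,I)$,
called {\em good samples}, together with other points that may depend on them arbitrarily.
\end{definition}

\subsection{Basics of Polynomials and Concentration}

Throughout, $k=3d$. Let $\cP$ be the space of homogeneous polynomials of degree $k$ on $\R^n$.
It has dimension $D\le n^k$, and we give it the Euclidean norm
$\|p\|^2=\E_{Z\sim\cN(0,2I)}[p(Z)^2]$. For a unit vector $v$, the polynomial
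$p_v(z)=(v\cdot z)^k$ satisfies
\begin{equation}\label{eq:moment}
\|p_v\|^2=2^k\cdot1\cdot3\cdots(2k-1)\le(2k)^k,
\end{equation}
by the AM--GM inequality.

\begin{fact}[Matrix Chernoff Bound {\cite[Theorem 1.1]{Tro12}}]\label{fact:chernoff}
Let $H$ be a sum of independent random positive semidefinite $\ell\times\ell$ matrices, each of
operator norm at most $R$, and let $\lambda=\lambda_{\max}(\E[H])$. For every positive
$t\ge6\lambda$,
$$\Pr[\lambda_{\max}(H)\ge t]\le\ell\,(e\lambda/t)^{t/R}\le\ell\,2^{-t/R}.$$
\end{fact}

\section{List-Decodable Mean Estimation Algorithm}\label{sec:alg}

This section proves the following formal version of Theorem~\ref{thm:inf}.

\begin{theorem}[List-Decodable Mean Estimation]\label{thm:main}
Let $d\in\Z_+$, $0<\alpha<1$ and $0<\tau\le1/2$. Let $T$ be an $\alpha$-corrupted set of
$$N\ge500\,n^{3d}\log(n^d/\tau)/\alpha$$
samples from $\cN(\mu,I)$. Given $T$, $\alpha$ and $d$, the deterministic algorithm
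{\tt List-Decode} runs in time $\poly(N,d)$ and returns at most $12/\alpha$ vectors. With
probability at least $1-\tau$, one of them is within distance $180\sqrt d\,\alpha^{-1/(2d)}$
of $\mu$.
\end{theorem}

We keep these hypotheses for the rest of the section, and set
$$m=\lfloor\alpha N/2\rfloor\ge\alpha N/3,\qquad r=60\sqrt d\,\alpha^{-1/(2d)}.$$

\paragraph{Structure of the Proof.}
Section~\ref{ssec:good} isolates the one property of the good samples that we need.
Section~\ref{ssec:main} states the guarantee of the main subroutine and deduces the theorem from
it. The subroutine filters (Section~\ref{ssec:filter}) and then averages
(Section~\ref{ssec:avg}). Its analysis is completed in Section~\ref{ssec:together}.

\subsection{Good Sets}\label{ssec:good}

\begin{definition}[Good Set]\label{def:good}
The multiset $T$ is {\em good} if there are $A,B\subseteq T$, each of size at most $m$, and a set
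$F\subseteq A\times B$ of at least $4m^2/5$ pairs, such that every $p\in\cP$ satisfies
$$\text{\rm(i)}\ \sum_{(a,b)\in F}p(a-b)^2\le6m^2\|p\|^2
\qquad\text{and}\qquad
\text{\rm(ii)}\ \sum_{a\in A}p(a-\mu)^2\le6m\|p\|^2.$$
\end{definition}

\begin{lemma}\label{lem:good}
With probability at least $1-\tau$ over the good samples, $T$ is good.
\end{lemma}

\begin{proof}
Let $\phi=(\phi_1,\dots,\phi_D)$ be an orthonormal basis of $\cP$, so that
$\E[\phi(Z)\phi(Z)^\top]=I$ for $Z\sim\cN(0,2I)$. Call $z$ {\em tame} if
$\|\phi(z)\|_2^2\le60D$. By Markov's inequality, $Z$ fails to be tame with probability at most
$1/60$.

Consider a {\em batch} of $m$ independent samples $Z_1,\dots,Z_m$ from $\cN(0,2I)$. Apply
Fact~\ref{fact:chernoff} to the scalars $\mathbf 1[Z_i\text{ not tame}]$ with $R=1$ and $t=m/10$,
and to the matrices $\mathbf 1[Z_i\text{ tame}]\,\phi(Z_i)\phi(Z_i)^\top$ with $R=60D$ and
$t=6m$. We find that, except with probability $2D\,2^{-m/(10D)}$,
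\begin{equation}\label{eq:batch}
\text{at most $m/10$ of the $Z_i$ are not tame, and }
\sum_{i:\,Z_i\text{ tame}}p(Z_i)^2\le6m\|p\|^2\ \text{ for all }p\in\cP.
\end{equation}

Let $a_1,\dots,a_m,b_1,\dots,b_m$ be the first $2m$ good samples. The $m^2$ differences
$a_i-b_j$ split into $m$ batches $(a_i-b_{i+s})_{i=1}^m$, one for each shift $s$ modulo $m$. One
more batch is $(\sqrt2(a_i-\mu))_{i=1}^m$. By a union bound, \eqref{eq:batch} holds for all of
them except with probability
$$2D(m+1)\,2^{-m/(10D)}\le80D^2\,2^{-m/(20D)}\le\tau.$$
Here we used $m+1\le2m\le40D\,2^{m/(20D)}$, and then
$m\ge160\,n^{3d}\log(n^d/\tau)\ge20D\log(80D^2/\tau)$.

On this event, let $A$ consist of the $a_i$ for which $\sqrt2(a_i-\mu)$ is tame, let
$B=\{b_1,\dots,b_m\}$, and let $F$ consist of the $(a,b)\in A\times B$ for which $a-b$ is tame.
Each of the two requirements excludes at most $m^2/10$ pairs, so $|F|\ge4m^2/5$. Summing
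\eqref{eq:batch} over the shifts gives (i). The last batch gives (ii), because
$p(z)^2=2^{-k}p(\sqrt2z)^2$.
\end{proof}

\subsection{Main Subroutine and Proof of Theorem~\ref{thm:main}}\label{ssec:main}

\begin{proposition}[Main Subroutine]\label{prop:main}
There is a deterministic algorithm {\tt Filter-And-Average} that computes, in time $\poly(N,d)$,
a vector $\nu(x)$ for every $x\in T$. If $T$ is good, then $\|\nu(x)-\mu\|_2\le r$ for at least
$m/4$ elements $x\in T$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} given Proposition~\ref{prop:main}]
We list the places where the vectors $\nu(x)$ accumulate.

\inbox{{\bf Algorithm} {\tt List-Decode}\\
Input: $T\subset\R^n$, $0<\alpha<1$, $d\in\Z_+$.
\begin{enumerate}
\item Compute the vectors $\nu(x)$ by {\tt Filter-And-Average}. All elements of $T$ start
unmarked.
\item While there is an $x\in T$ such that at least $m/4$ unmarked $y\in T$ satisfy
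$\|\nu(y)-\nu(x)\|_2\le2r$, output $\nu(x)$ and mark all these $y$.
\end{enumerate}}

Each output marks at least $m/4$ new elements. So there are at most $4N/m\le12/\alpha$ outputs,
and the time is $\poly(N,d)$. By Lemma~\ref{lem:good}, we may assume that $T$ is good. Then
$W=\{y\in T:\|\nu(y)-\mu\|_2\le r\}$ has at least $m/4$ elements. The loop cannot stop while all
of $W$ is unmarked, since any $x\in W$ would pass its test. Hence some $y\in W$ gets marked, and
the vector output at that moment is within $3r$ of $\mu$.
\end{proof}

\subsection{Basic Filter Routine}\label{ssec:filter}

The subroutine is as follows.

\inbox{{\bf Algorithm} {\tt Filter-And-Average}\\
Input: $T\subset\R^n$ of size $N$, $d\in\Z_+$.
\begin{enumerate}
\item Set $w(x,y)=1$ for all ordered pairs $(x,y)\in T\times T$.
\item While some $p\in\cP$ has $\sum_{x,y}w(x,y)\,p(x-y)^2>120N^2\|p\|^2$:\\[3pt]
let $h=\max\{p(x-y)^2:w(x,y)>0\}$, and multiply every $w(x,y)$ by $1-p(x-y)^2/h$.
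\item For each $x\in T$, return $\nu(x)=\sum_yw(x,y)\,y\,\big/\sum_yw(x,y)$.
\end{enumerate}}

The weights stay in $[0,1]$. Since $p(0)=0$, we always have $w(x,x)=1$, so Step~3 is well
defined. Each iteration turns a positive weight into zero, so there are at most $N^2$
iterations. In the monomial basis, both sides of the test in Step~2 are explicit quadratic forms
in $D\le N$ variables. Diagonalizing their difference by symmetric Gaussian elimination either
finds a suitable $p$ or shows that none exists. The total time is therefore $\poly(N,d)$.

When the loop stops, \eqref{eq:moment} shows that the final weights satisfy
\begin{equation}\label{eq:stop}
\sum_{x,y}w(x,y)\,(v\cdot(x-y))^{2k}\le120N^2(2k)^k\qquad\text{for every unit vector }v.
\end{equation}
We also need to know that many good samples keep a large degree.

\begin{lemma}\label{lem:filter}
Suppose that $T$ is good, with $A,B,F$ as in Definition~\ref{def:good}. For the final weights,
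the set $U=\{a\in A:\sum_{b\in B}w(a,b)\ge m/2\}$ has at least $m/2$ elements.
\end{lemma}

\begin{proof}
An iteration lowers the total weight by more than $120N^2\|p\|^2/h$. By condition (i), it lowers
the weight of $F$ by at most $6m^2\|p\|^2/h$. So $F$ bears at most an $m^2/(20N^2)$-fraction of
each loss. The losses add up to at most $N^2$, so $F$ retains weight at least
$4m^2/5-m^2/20=3m^2/4$. Summing the weight of $A\times B$ by rows, we get
$3m^2/4\le|U|\,m+(m-|U|)\,m/2$, that is, $|U|\ge m/2$.
\end{proof}

\subsection{Useful Lemma on Conditional Means}\label{ssec:avg}

The next lemma is the key step. It turns a bound in each fixed direction into a bound on a
Euclidean norm, with no dependence on the dimension.

\begin{lemma}\label{lem:avg}
Let $X,Y$ be random elements of $T$ such that $\Pr[Y=y\mid X]\le\kappa/N$ for all $y\in T$, and
$\E[(v\cdot(Y-\mu))^{2k}]\le M^{2k}$ for all unit vectors $v$. Then
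$$\E\,\big\|\E[Y\mid X]-\mu\big\|_2\le\kappa^{1/(2k)}M.$$
\end{lemma}

\begin{proof}
Write $P_X(y)=\Pr[Y=y\mid X]$ and $Q(y)=\E[P_X(y)]=\Pr[Y=y]$. Sums below are over the $y\in T$
with $Q(y)>0$. Let $v_X$ be the unit vector in the direction of $\E[Y\mid X]-\mu$ (any unit
vector if this is zero), so that $\|\E[Y\mid X]-\mu\|_2=\sum_yP_X(y)\,v_X\cdot(y-\mu)$. By
Jensen's inequality and then Cauchy--Schwarz,
\begin{align*}
\Big(\E\,\big\|\E[Y\mid X]-\mu\big\|_2\Big)^k
&\le\E\sum_yP_X(y)\,|v_X\cdot(y-\mu)|^k\\
&\le\Big(\E\sum_y\frac{P_X(y)^2}{Q(y)}\Big)^{1/2}
\Big(\E\sum_yQ(y)\,(v_X\cdot(y-\mu))^{2k}\Big)^{1/2}.
\end{align*}
The first factor is at most $\sqrt\kappa$, because $\E[P_X(y)^2]\le(\kappa/N)\,Q(y)$ and there
are at most $N$ terms. The second is at most $M^k$, because for each value of $X$ the inner sum
is the $2k$-th moment of $Y-\mu$ in one fixed direction.
\end{proof}

\subsection{Putting Everything Together: Proof of Proposition~\ref{prop:main}}
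\label{ssec:together}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The running time was bounded in Section~\ref{ssec:filter}. Suppose that $T$ is good, take $U$
from Lemma~\ref{lem:filter}, and put $\kappa=2N/m$, so that $1\le\kappa\le6/\alpha$. Let $X$ be
uniform on $U$. Given $X$, choose $Y\in T$ with probability proportional to $w(X,Y)$. Then
$\E[Y\mid X]=\nu(X)$. For $x\in U$, both $|U|$ and $\sum_yw(x,y)$ are at least $m/2=N/\kappa$,
and so
$$\Pr[X=x]\le\frac\kappa N,\qquad
\Pr[Y=y\mid X=x]\le\frac\kappa N\,w(x,y)\le\frac\kappa N.$$
For every unit vector $v$, inequality~\eqref{eq:stop} and condition (ii) with $p=p_v$ now give,
respectively,
$$\E[(v\cdot(Y-X))^{2k}]\le120\kappa^2(2k)^k,\qquad
\E[(v\cdot(X-\mu))^{2k}]\le12\,(2k)^k.$$
By the triangle inequality in $L^{2k}$, Lemma~\ref{lem:avg} applies with
$M=2\sqrt{2k}\,(120\kappa^2)^{1/(2k)}$. Since $k=3d$ and $120\kappa^3\le6^6/\alpha^3$, it yields
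$$\E\,\|\nu(X)-\mu\|_2\le2\sqrt{6d}\,(120\kappa^3)^{1/(6d)}
\le12\sqrt{6d}\,\alpha^{-1/(2d)}\le r/2.$$
By Markov's inequality, at least $|U|/2\ge m/4$ elements $x\in U$ satisfy
$\|\nu(x)-\mu\|_2\le r$.
\end{proof}

\end{document}
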